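# OPTIMAL CONVERGENCE CRITERIA FOR TWO-STEP METHODS UNDER A SMALL RESTRICTED LIPSCHITZ CONSTANT, WITH EXTENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semilocal convergence of the two-step Newton and Traub methods is studied under a center-Lipschitz constant $l_0$ and a Lipschitz constant $l$ on a restricted ball about the first iterate. For $l\le l_0$ we find the optimal criterion in Banach spaces, together with attained error bounds. For $l>l_0$ we give sufficient criteria in Banach spaces, one of which strictly weakens that of Argyros and Hilout. On the real line we find the optimal criterion for $l\le 35l_0$ (Newton) and for $l\le 12l_0$ (Traub).

**MSC.** 65J15, 65H10, 65H05, 49M15.

**Keywords.** Banach space, restricted convergence region, two-step Newton method, Traub method, optimal criterion.

## 1. INTRODUCTION

Throughout, $B_1,B_2$ are Banach spaces, $\Omega\subseteq B_1$ is open and convex, and $S(x,r)$, $\bar S(x,r)$ denote open and closed balls. We approximate a solution $x_*$ of

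$$F(x)=0, \tag{1}$$

where $F:\Omega\to B_2$ is continuously Fréchet differentiable, by the two-step Newton method

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-F'(y_n)^{-1}F(y_n), \tag{2}$$

or by the Traub method [13]

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-F'(x_n)^{-1}F(y_n). \tag{3}$$

We say that a method *converges* if its iterates are well defined and tend to a solution of (1).

Let $\eta=\|y_0-x_0\|$. Let $l_0$ be a center-Lipschitz constant of $F'(x_0)^{-1}F'$ at $x_0$, and let $l$ be a Lipschitz constant of the same map on $\Omega\cap S(y_0,1/l_0-\eta)$. Put

$$h=l_0\eta\in(0,1),\qquad \kappa=l/l_0>0 .$$

Argyros and George [2, Theorem 3] state that method (2) converges if

$$\tfrac h8\big(4+\kappa+\sqrt{\kappa^2+8\kappa}\big)\le\tfrac12,\quad\text{that is,}\quad \kappa\le 2(1-h)^2/h. \tag{4}$$

For $\kappa\ge1$, the best refinement of the Kantorovich criterion [9] in these constants that we know is due to Argyros and Hilout [3] (see [1] for restricted regions):

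$$\tfrac h8\big(4+\sqrt\kappa+\sqrt{\kappa+8}\big)\le\tfrac12 . \tag{5}$$

Criteria without $l$ were given by Gutiérrez and Hernández [7] and by Dubin [6], who requires $h\le3-2\sqrt2$. Two-step methods are also treated in [4, 10, 11].

Call a criterion *optimal* if, whenever it fails, the method fails for some equation with the given $l_0,l,\eta$. Assuming that $\Omega$ contains the balls specified below, we prove the following.

* For $\kappa\le1$, the optimal criterion for both methods in Banach spaces is
$$\frac h{1-h}\le\sqrt{5-4\kappa}. \tag{6}$$
It is strictly weaker than (4) for $1/2<h\le0.65$. Its optimality also shows that (4) is not sufficient for some small $\kappa$.
* For $\kappa>1$ we obtain sufficient criteria in Banach spaces for both methods. For method (2) they strictly improve on (5) and on [6]. We do not determine the optimal criterion in this case.
* On the real line we find the optimal criterion for method (2) when $1<\kappa\le35$, and for method (3) when $1<\kappa\le12$. In particular, $h\le1/2$ is sufficient there exactly when $\kappa<3+\sqrt{10}$ and $\kappa<4$, respectively.

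Section 2 deals with Banach spaces, Section 3 with the real line, and Section 4 with examples.

## 2. SEMILOCAL CONVERGENCE ANALYSIS

Put $z_{2n}=x_n$ and $z_{2n+1}=y_n$. Both methods take the form

$$z_{k+1}=z_k-F'(z_j)^{-1}F(z_k),\qquad j=m\lfloor k/m\rfloor, \tag{7}$$

with $m=1$ for (2) and $m=2$ for (3). The letter $j$ always has this meaning.

We begin with the majorizing sequences. Write $t_+=\max\{t,0\}$ and define

$$a=(2h-1)_+,\qquad \varphi(t)=h-t+\tfrac12t_+^2-\tfrac12(1-\kappa)_+(t-a)_+^2, \tag{8}$$

$$t_0=0,\qquad t_{k+1}=t_k-\varphi(t_k)/\varphi'(t_j). \tag{9}$$

**Lemma 1.** *The function $\varphi$ has a zero $t_*\in(0,1]$ if and only if either $\kappa\le1$ and (6) holds, or $\kappa>1$ and $h\le1/2$. This zero is unique, and $t_k$ increases strictly to $t_*$.*

*Proof.* On $[0,1)$ the function $\varphi$ is strictly convex and $-1\le\varphi'<0$. So a zero exists exactly when $\varphi(1)\le0$, that is,

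$$2h-1\le4(1-\kappa)_+(1-h)^2 .$$

Since $2h-1=h^2-(1-h)^2$, this is the stated condition. If $0\le t_j\le t_k<t_*$, then

$$0<\varphi(t_k)<|\varphi'(t_k)|(t_*-t_k)\le|\varphi'(t_j)|(t_*-t_k).$$

Hence $t_k+\varphi(t_k)\le t_{k+1}<t_*$, and the limit is a zero of $\varphi$. □

For $\kappa>1$ and $h<1/2$ we bound the distance from $x_0$, the residual, the error and the step by separate sequences. Set $\rho_0=0$, $r_0=h$, $e_0=t_*=1-\sqrt{1-2h}$, and

$$
\begin{aligned}
d_k&=\frac{r_k}{1-\rho_j},\qquad b_k=\sum_{j\le i<k}d_i,\\
e_{k+1}&=\frac{e_k}{1-\rho_j}\int_0^1\min\{\kappa((1-\tau)b_k+\tau e_j),\ \rho_j+(1-\tau)\rho_k+\tau t_*\}\,d\tau,\\
\rho_{k+1}&=\min\{\rho_k+d_k,\ h+\tfrac12\rho_k^2+\rho_jd_k,\ t_*+e_{k+1}\},\\
r_{k+1}&=d_k\int_0^1\min\{\kappa(b_k+\tau d_k),\ \rho_j+(1-\tau)\rho_k+\tau\rho_{k+1}\}\,d\tau .
\end{aligned}\tag{10}
$$

The criterion will be

**(C)** $\rho_k<1$ for all $k$, and $\min\{r_k,e_k\}\to0$.

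To state explicit tests, put

$$g=\frac{h^2}{2(1-h)},\qquad c=1-h-g,\qquad \lambda=\frac{h^3(4+h)}{2(2-2h-h^2)^2}.$$

For $m=1$ we have $g=t_2-t_1$ and $c=1-t_2$. For $m=2$ we have $t_2=h+h^2/2$ and $\lambda=\varphi(t_2)/(1-t_2)^2$.

**Lemma 2.** *Let $\kappa>1$ and $h<1/2$. Each of the following implies* (C):

$$m=1\quad\text{and}\quad \kappa g(c+g-cg)\le c(2c-g^2); \tag{11}$$

$$m=1\quad\text{and}\quad \kappa^3(\kappa+2)(t_*-t_3)<2(1-t_*); \tag{12}$$

$$m=2\quad\text{and}\quad \lambda+\tfrac12\kappa\lambda^2+\kappa\lambda\sqrt{(4+\kappa\lambda)/8}\le1; \tag{13}$$

$$m\in\{1,2\}\quad\text{and}\quad h\le1/4. \tag{14}$$

*Proof.* The right sides in (10) are nondecreasing in the earlier terms. For $k<m$ we have $\rho_j=0$ and $t_{k+1}=h+t_k^2/2$. Using the second entry in each integral, we get inductively

$$\rho_k\le t_k,\qquad r_k\le\varphi(t_k),\qquad e_k\le t_*-t_k\qquad(0\le k\le m).$$

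For $m=1$ it follows that $\rho_2\le t_2$ and $r_2\le\kappa g^2/2$.

*Assume (11).* Put $\alpha=\kappa g^2/(2c^2)$ and $q=\kappa g/(2c)$, so that $q^2=\kappa\alpha/2$. Since $0<g<c$ and $c+g<1$,

$$c(c+g-cg)-g(2c-g^2)=(c-g)\big(c-g(c+g)\big)>0 .$$

Together with (11), this gives $\alpha<1/2$. Therefore

$$\psi(\varepsilon):=\frac{1-h-\frac12(1-\varepsilon)^2-(1-\varepsilon)\alpha\varepsilon}{\varepsilon}=1-\alpha+\frac{1-2h}{2\varepsilon}-\Big(\frac12-\alpha\Big)\varepsilon$$

decreases for $\varepsilon>0$. Moreover, $\psi(c)=1-g^2/(2c)-(1-c)\alpha<1$, and (11) says that $q\le\psi(c)$.

Suppose that $\rho_k\le1-\varepsilon$ and $r_k\le\alpha\varepsilon^2$ with $0<\varepsilon\le c$. This is true for $k=2$ and $\varepsilon=c$. Then $d_k\le\alpha\varepsilon$ and $r_{k+1}\le\kappa d_k^2/2\le\alpha(q\varepsilon)^2$. The second entry for $\rho_{k+1}$ gives $1-\rho_{k+1}\ge\varepsilon\psi(\varepsilon)\ge q\varepsilon$. As $q<1$, (C) follows by induction.

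*Assume (12).* We have

$$e_{k+1}\le\frac{\kappa e_k^2}{2(1-\rho_k)},\qquad t_*-t_{k+1}=\frac{(t_*-t_k)^2}{2(1-t_k)}.$$

Thus $e_2\le\kappa(t_*-t_2)$ and $e_3\le\kappa^3(t_*-t_3)$. By (12), $t_*+e_3<1$ and $q:=\kappa e_3/(2(1-t_*-e_3))<1$. Since $\rho_k\le t_*+e_k$, induction gives $\rho_k<1$ and $e_{k+1}\le qe_k$ for $k\ge3$.

*Assume (13).* Let $q<1$ be the last summand in (13). Suppose that $k$ is even, $\rho_k\le1-\varepsilon$ and $r_k\le\lambda\varepsilon^2$ with $\varepsilon>0$. This is true for $k=2$ and $\varepsilon=1-t_2$. Then $d_k\le\lambda\varepsilon$ and $d_{k+1}\le\kappa\lambda^2\varepsilon/2$, so

$$\rho_{k+1},\rho_{k+2}\le1-q\varepsilon,\qquad r_{k+2}\le\kappa d_{k+1}\big(d_k+\tfrac12d_{k+1}\big)\le\lambda(q\varepsilon)^2 .$$

Again (C) follows by induction.

*Assume (14).* Then $t_*<0.293$ and $e_1\le t_*^2/2<0.043$. If $e_1,\dots,e_k\le0.043$, then $\rho_j,\rho_k\le0.336$, and

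$$e_{k+1}\le\frac{0.336+(0.336+0.293)/2}{0.664}\,e_k\le0.98\,e_k .$$

This proves (C). □

**Remark 3.** For $\kappa>1$, criterion (5) forces $h<1/2$ and can then be written as $\kappa\le 2c^2/(g(c+g))$. Since

$$(2c-g^2)(c+g)-2c(c+g-cg)=g(c-g)(2c+g)>0,$$

(5) implies (11) with strict inequality. So for every $\kappa>1$, (11) admits a strictly larger range of $h$ than (5).

For method (3), condition (38) of [2] forces $\kappa h<1$. In contrast, (13) holds as soon as $\kappa h^3\le1/8$, because then $\lambda\le\kappa\lambda\le4\kappa h^3\le1/2$.

The usual majorizing sequences result from (10) by discarding $e_k$ and keeping the first entry of each minimum, except that the second may be used for $r_1,\dots,r_m$. By monotonicity, (C) holds whenever such a sequence stays below $1$.

The convergence theorems use the conditions (A):

**(a1)** $F$ is continuously Fréchet differentiable, $x_0\in\Omega$, $F'(x_0)$ has a bounded inverse, and $\eta=\|F'(x_0)^{-1}F(x_0)\|>0$.

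**(a2)** $\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le l_0\|x-x_0\|$ for $x\in\Omega$, where $0<l_0\eta<1$.

**(a3)** $\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le l\|x-y\|$ for $x,y\in S_0:=\Omega\cap S(y_0,1/l_0-\eta)$, where $l>0$.

**(a4)** $\bar S(y_0,t_*/l_0-\eta)\subset\Omega$, with $t_*$ as in Lemma 1.

In all proofs we replace $F$ by $x\mapsto l_0F'(x_0)^{-1}F(x_0+x/l_0)$, which is compatible with (7). Thus $x_0=0$, $F'(0)=I$, $l_0=1$, $l=\kappa$ and $\eta=h$. By (a2), the map $G(x)=x-F(x)$ satisfies, on $\Omega$,

$$G(0)=y_0,\qquad\|G'(x)\|\le\|x\|,\qquad\|G(x)-G(y)\|\le\tfrac12(\|x\|+\|y\|)\|x-y\|. \tag{15}$$

**Theorem 4.** *Let $l\le l_0$, and assume (6) and* (A). *Then methods (2) and (3) converge to a solution $x_*\in\bar S(y_0,t_*/l_0-\eta)$, which is the only solution in $\Omega\cap S(x_0,(2-t_*)/l_0)$. Moreover, $z_k\in S_0$ for $k\ge1$, and*

$$l_0\|z_{k+1}-z_k\|\le t_{k+1}-t_k,\qquad l_0\|x_*-z_k\|\le t_*-t_k\qquad(k\ge0). \tag{16}$$

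*Unless $\kappa=1$ and $h=1/2$, the R-order of $x_n$ is at least four for (2) and at least three for (3).*

*Proof.* We have $\|z_1-z_0\|=t_1=h$. Suppose that $z_0,\dots,z_{k+1}$ are defined and that $\|z_{i+1}-z_i\|\le t_{i+1}-t_i$ for $i\le k$. Let $\gamma$ be the piecewise affine path on $[0,t_{k+1}]$ with $\gamma(t_i)=z_i$. It is 1-Lipschitz, and it lies in $\Omega$ by (a4) and convexity.

For $t>a$ we have $\|\gamma(t)-y_0\|\le|t-h|<1-h$, so $\gamma(t)\in S_0$. We claim that

$$\|F'(\gamma(t))-F'(\gamma(s))\|\le\varphi'(t)-\varphi'(s)\quad\text{if }s\le t\text{ and either }s=0\text{ or }s\ge a. \tag{17}$$

For $s\ge a$ the right side is $\kappa(t-s)$, and (17) follows from (a3) and continuity. For $s=0$ and $t\le a$ it follows from (a2). For $s=0$ and $t>a$, add the estimates on $[0,a]$ and $[a,t]$.

Either $t_j=0$ or $t_j\ge h>a$. Hence (7), (17) and (9) give

$$\|F(z_{k+1})\|=\Big\|\int_{t_k}^{t_{k+1}}\big(F'(\gamma(t))-F'(z_j)\big)\gamma'(t)\,dt\Big\|\le\int_{t_k}^{t_{k+1}}\big(\varphi'(t)-\varphi'(t_j)\big)dt=\varphi(t_{k+1}).$$

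By (17) with $s=0$ and the Banach lemma, $F'(z_i)$ is invertible and $\|F'(z_i)^{-1}\|\le1/|\varphi'(t_i)|$ for $i\le k+1$. So $z_{k+2}$ is defined and $\|z_{k+2}-z_{k+1}\|\le t_{k+2}-t_{k+1}$, which completes the induction.

By Lemma 1, $z_k$ converges to some $x_*\in\bar S(y_0,t_*-h)$, the bounds (16) hold, and $F(x_*)=0$. Uniqueness follows from the last inequality in (15), since $\|x_*\|\le t_*$.

Finally, $\varphi$ is quadratic on $[a,\infty)$, so

$$t_*-t_{k+1}=\frac{\kappa(t_*+t_k-2t_j)}{2|\varphi'(t_j)|}(t_*-t_k)\qquad(k\ge m).$$

Outside the excluded case $\varphi'(t_*)<0$, and the orders follow. □

**Theorem 5.** *Let $l_0,l,\eta>0$ with $l_0\eta<1$.*

(i) *Suppose that $\kappa\le1$ and (6) fails, or that $\kappa>1$ and $h>1/2$. Then some $F:\mathbb R\to\mathbb R$ satisfies* (a1)–(a3) *and has no zero.*

(ii) *If $\kappa\le1$ and (6) holds, then some $F:\mathbb R\to\mathbb R$ satisfies* (A) *and gives equality in (16) for every $k$ and both methods.*

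*Proof.* By scaling we may take $l_0=1$. We have $\varphi'(0)=-1$ and $|\varphi'(t)+1|\le|t|$, and $\varphi'$ is $\kappa$-Lipschitz on $(2h-1,1)$. So $F=\varphi$ with $x_0=0$ satisfies (a1)–(a3). Its iterates are the $t_k$, which proves (ii).

In case (i), $\varphi\ge\varphi(1)>0$ on $(-\infty,1]$. Keep $F=\varphi$ there, and put

$$F'(t)=\min\{0,\ \varphi'(1)+(t-1)/\varphi(1)\}\qquad(t\ge1).$$

For $t\ge1$ we have $-1\le F'(t)\le0$, so (a1)–(a3) still hold. Also $F(t)\ge\varphi(1)-\frac12\varphi(1)\varphi'(1)^2>0$. □

**Remark 6.** For $h>1/2$, criteria (6) and (4) read, respectively,

$$1-\kappa\ge\frac{2h-1}{4(1-h)^2},\qquad 1-\kappa\ge\frac{(2h-1)(2-h)}h .$$

So (6) is strictly weaker when $h<4(1-h)^2(2-h)$, in particular for $1/2<h\le0.65$.

On the other hand, $h=2/3$ and $\kappa=0.3$ satisfy (4) but not (6). By Theorem 5, criterion (4) does not then guarantee a solution, even for $\Omega=\mathbb R$. The reason is that the sequence (6) of [2] uses $l$ on the segment $[x_0,y_0]$, part of which lies outside $S_0$ when $h>1/2$.

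**Theorem 7.** *Let $l>l_0$ and $h<1/2$. Assume* (A) *and* (C), *and let $\bar S(y_0,\rho_k/l_0-\eta)\subset\Omega$ for $k\ge1$. Then method (7) converges to a solution $x_*\in\bar S(y_0,t_*/l_0-\eta)$, which is the only solution in $\Omega\cap S(x_0,(2-t_*)/l_0)$. The iterates lie in $S_0$, and*

$$l_0\|z_k-x_*\|\le\min\{e_k,\ 2r_k/(1-t_*)\}.$$

*Proof.* Since $t_*^2/2=t_*-h$ and $t_*<1$, (15) shows that $G$ is a contraction of $\bar S(y_0,t_*-h)$ into itself. This classical argument gives $x_*$. Uniqueness follows as before. Both $x_0$ and $x_*$ lie in the convex set $S_0$.

We show by induction that

$$\|z_k\|\le\rho_k,\qquad\|F(z_k)\|\le r_k,\qquad\|z_k-x_*\|\le e_k,$$

and, for $k\ge1$, that $\|z_k-y_0\|\le\rho_k-h$. The last bound implies $z_k\in S_0$ and $\|z_k\|\le\rho_k$.

The case $k=0$ is clear. Assume the bounds up to index $k$. Then $\|F'(z_j)^{-1}\|\le1/(1-\rho_j)$, $\|z_{k+1}-z_k\|\le d_k$ and $\|z_k-z_j\|\le b_k$. For $x\in S_0$,

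$$\|F'(x)-F'(z_j)\|\le\min\{\kappa\|x-z_j\|,\ \rho_j+\|x\|\}. \tag{18}$$

Applying (18) to the identity

$$F'(z_j)(z_{k+1}-x_*)=\int_0^1\big[F'(z_j)-F'((1-\tau)z_k+\tau x_*)\big](z_k-x_*)\,d\tau$$

gives $\|z_{k+1}-x_*\|\le e_{k+1}$.

For $k=0$ we have $z_1=y_0$ and $\rho_1=h$. For $k\ge1$, the triangle inequality bounds $\|z_{k+1}-y_0\|$ by $\rho_k-h+d_k$ and by $t_*-h+e_{k+1}$. In addition, (7) can be written as

$$z_{k+1}-y_0=G(z_k)-G(0)+G'(z_j)(z_{k+1}-z_k),$$

so (15) gives the bound $\frac12\rho_k^2+\rho_jd_k$. Hence $\|z_{k+1}-y_0\|\le\rho_{k+1}-h$.

Next, applying (18) to

$$F(z_{k+1})=\int_0^1\big[F'((1-\tau)z_k+\tau z_{k+1})-F'(z_j)\big](z_{k+1}-z_k)\,d\tau$$

gives $\|F(z_{k+1})\|\le r_{k+1}$. This completes the induction.

Finally, (15) yields $\|z_k-x_*\|\le r_k+\frac12(1+t_*)\|z_k-x_*\|$. The error bound follows, and (C) gives convergence. □

## 3. SEMILOCAL CONVERGENCE ANALYSIS ON THE REAL LINE

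Let $B_1=B_2=\mathbb R$. By Theorems 4 and 5, only the case $\kappa>1$, $h\le1/2$ remains, and we assume it throughout this section. For $0\le t<t_*$ put

$$D(t)=\frac{\varphi(t)}{1-t}=\frac{1-t}2-\frac{1-2h}{2(1-t)} .$$

Then $D$ is positive and concave, $D(h)=g$, $t+D(t)<t_*$, and $D(t)/(1-t)$ is nonincreasing. For $t\ge0$ and $d>0$ define

$$V_\kappa(t,d)=\int_0^1\min\{t+d+\kappa\tau d,\ 3t+d+\tau d,\ t+\kappa(1-\tau)d\}\,d\tau .$$

This function is concave and nondecreasing in $(t,d)$. It is continuous and strictly increasing in $\kappa$.

The middle entry is the strict minimum exactly for $\tau_1<\tau<1-\tau_2$, where

$$\tau_1=\frac{2t}{(\kappa-1)d},\qquad\tau_2=\frac{2(t+d)}{(\kappa+1)d}.$$

This interval is nonempty exactly when $4\kappa t<(\kappa-1)^2d$. Integration gives

$$V_\kappa(t,d)\le t+\frac d4\Big(\kappa+2-\frac1\kappa\Big),\quad\text{with equality if }4\kappa t\ge(\kappa-1)^2d, \tag{19}$$

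$$V_\kappa(t,d)=3t+\tfrac32d-t\tau_1-(t+d)\tau_2\ge2t+\tfrac12d\quad\text{if }4\kappa t<(\kappa-1)^2d. \tag{20}$$

We compare three conditions:

$$\kappa+2-1/\kappa<8(1-h)^2/h^2; \tag{21}$$

$$V_\kappa(t,D(t))<1\quad\text{for all }t\in[h,t_*); \tag{22}$$

$$V_\kappa(h,g)<1. \tag{23}$$

**Lemma 8.** *Condition (21) implies (22), and (22) implies (23). If $\kappa\le35$, then (22) and (23) are equivalent. If $\kappa\le12$, all three are equivalent.*

*Proof.* Condition (21) says that $(\kappa+2-1/\kappa)D(h)<4(1-h)$. So it implies (22), by (19) and the monotonicity of $D(t)/(1-t)$. Taking $t=h$ in (22) gives (23).

Let $\kappa\le12$, and suppose that (21) fails. We show that (23) fails. Since $V_\kappa(h,g)$ increases with $h$, we may decrease $h$ until the two sides of (21) are equal. Then

$$\frac{4h}g=\sqrt{8(\kappa+2-1/\kappa)}\ge\sqrt{8(\kappa+1)}\ge\kappa-2+\frac1\kappa .$$

The last inequality compares a concave function with a convex one, and it holds at $\kappa=1$ and $\kappa=12$. Thus equality holds in (19), and $V_\kappa(h,g)=1$.

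Next we show that (23) implies (22) for every $\kappa>1$ when $h\ge0.35$. As $K\to\infty$, $V_K(h,g)\to3h+\frac32g>1$. So $V_K(h,g)=1$ for some $K>\kappa$, and it suffices to prove that $W(t):=V_K(t,D(t))\le1$ on $[h,t_*)$.

If $4Kh\ge(K-1)^2g$, this follows from (19) as above. Otherwise (20) gives $2h+g/2\le1$, whence $h<0.46$. Near $t=h$ we then have

$$D\,(W-1)=D\big(3t-1+\tfrac32D\big)-\frac{2t^2}{K-1}-\frac{2(t+D)^2}{K+1}.$$

Since $D'=-1+D/(1-t)$, the two subtracted terms increase. The derivative of the first term at $t=h$ equals

$$\frac{3g^2-(3h-1)(1-h-g)}{1-h}=-\frac{P(h)}{4(1-h)^3},\qquad P(h)=-4+24h-46h^2+32h^3-9h^4 .$$

The polynomial $P$ is concave, $P(0.35)>0.001$ and $P(0.46)>0.018$. Hence $W'(h)<0$. As $W$ is concave and $W(h)=1$, we get $W\le1$ on $[h,t_*)$.

Finally, for $h=0.35$ we have $g=49/520$, and (20) gives $V_{35}(h,g)=0.9985\ldots<1$. So (22) holds for $h=0.35$ and $\kappa\le35$. It then holds for all smaller $h$. Indeed, $D(t)\le t^2/(2(1-t))\le49/520$ for $h\le t\le0.35$, while for $t>0.35$ we use that $D(t)$ and $t_*$ increase with $h$. □

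We use Coppel's theorem [5]: *if a continuous map of a compact interval into itself has no point of least period two, then every orbit converges to a fixed point.* For its use in root finding, see Kahan [8].

In the next two proofs we may assume, after a reflection, that $y_0=h$. On $[0,t_*]$ the derivative $F'$ is $\kappa$-Lipschitz, and

$$F(0)=-h,\qquad1-t\le F'(t)\le1+t,\qquad F(t)\ge-\varphi(t). \tag{24}$$

So $F$ has exactly one zero $x_*$ in $(0,t_*]$. If $x_*=t_*$, then $F=-\varphi$ on $[0,t_*]$ and $z_k=t_k\to x_*$. We therefore assume $x_*<t_*$ when proving convergence. The map $N(x)=x-F(x)/F'(x)$ is continuous on $[0,t_*)$, and

$$u<N(u)\le u+D(u)<t_*\qquad(0\le u<x_*). \tag{25}$$

**Theorem 9.** *Let $B_1=B_2=\mathbb R$, $\kappa>1$ and $h\le1/2$. Under* (A) *and (22), method (2) converges. If (23) fails, the method fails for some $F:\mathbb R\to\mathbb R$ satisfying* (A). *Consequently, (23) is the optimal criterion for $\kappa\le35$, and for $\kappa\le12$ it reduces to (21).*

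*Proof.* Let $0\le u<v<t_*$, $d=v-u$ and $s=u+\tau d$ with $0\le\tau\le1$. By (24) and the Lipschitz condition,

$$F'(s)-F'(u)-F'(v)+1\le\min\{v+\kappa\tau d,\ s+u+v,\ u+\kappa(1-\tau)d\}.$$

Integrating in $\tau$, we obtain

$$\frac{F(v)-F(u)}d-F'(u)-F'(v)\le V_\kappa(u,d)-1. \tag{26}$$

If $x_*=h$, the method terminates. Two cases remain.

*Case $x_*>h$.* Let $u\in[h,x_*)$ and $v=N(u)$. Then $d\le D(u)$ and $F(u)=-dF'(u)$. By (22) and (26), $F(v)<dF'(v)$, that is, $N(N(u))>u$.

Put $J=[h,Y]$, where $Y=\max_{[h,x_*]}N<t_*$. By the intermediate value theorem, each $v\in(x_*,Y]$ equals $N(u)$ for some $u\in[h,x_*)$. Hence $h<N(v)<v$, and $N(J)\subset J$. The smaller point of a two-cycle in $J$ would lie in $[h,x_*)$, which we have excluded. Coppel's theorem gives $z_k\to x_*$.

*Case $x_*<h$.* Let $v\in(x_*,h]$ and $u=N(v)$. By (24), $vF'(v)-F(v)\ge h-\frac32v^2>0$, so $0<u<v$. Also $F(v)\le h^2/2$ and $F'(v)\ge1-h$, so $d\le g$. Thus $V_\kappa(u,d)\le V_\kappa(h,g)<1$, and (26) gives $N(N(v))<v$.

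Put $J=[X,h]$, where $X=\min_{[x_*,h]}N$. Each $u\in[X,x_*)$ equals $N(v)$ for some $v\in(x_*,h]$, so $u<N(u)<h$. Again $J$ is invariant and contains no two-cycle, and $z_k\to x_*$.

*Optimality.* Suppose that $V_\kappa(h,g)\ge1$. Since $V_1(h,g)=h+g/2<1$, there is $K\in(1,\kappa]$ with $V_K(h,g)=1$. Put $v=h+g$ and $F(0)=-h$, and define

$$F'(s)=\begin{cases}1-s_+,&s\le h,\\ \min\{1-h+K(s-h),\ 1+s,\ 1-v+K(v-s)\},&h\le s\le v,\\ 1-v,&s\ge v.\end{cases}$$

Then $F'$ is $K$-Lipschitz and $|F'(s)-1|\le|s|$, so (A) holds. We have $N(0)=h$ and $N(h)=v$. Equality holds in (26) with $u=h$ and $K$ in place of $\kappa$. This gives $F(v)=gF'(v)>0$ and $N(v)=h$. Thus $x_n=v$ for all $n\ge1$, and $v$ is not a solution.

The last assertion follows from Lemma 8. □

**Theorem 10.** *Let $B_1=B_2=\mathbb R$, $\kappa>1$ and $h\le1/2$. Method (3) converges under* (A) *and*

$$\kappa<\frac2\lambda=\frac{4(2-2h-h^2)^2}{h^3(4+h)}. \tag{27}$$

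*This criterion is optimal for $\kappa\le12$.*

*Proof.* Redefine $F(t)=t-h$ for $t<0$, so that $F'$ is $\kappa$-Lipschitz on $(-\infty,t_*]$. The iterates will turn out to be nonnegative, so this does not affect them.

Let $T(x)=N(x)-F(N(x))/F'(x)$ be the Traub map. For $0\le x<x_*$, (24) and (25) give $T(x)\le N(x)+D(N(x))<t_*$. Call $x<t_*$ *admissible* if

$$|x-x_*|\le x_*\qquad\text{and}\qquad\kappa|F(x)|<2F'(x)^2 .$$

We claim that for admissible $x\ne x_*$:

(α) $N(x)$ and $T(x)$ are strictly closer to $x_*$ than $x$ is;

(β) if $x$ and $T(x)$ lie on opposite sides of $x_*$, then $T(x)$ is admissible.

Consider $f(s)=\pm\kappa F'(x)^{-2}F(x\pm sF'(x)/\kappa)$, with the sign chosen so that its zero $e$ is positive. Then $f$ increases, $f'$ is 1-Lipschitz, $f'(0)=1$, and $f(0)=-d$ with $0<d<2$. The points $N(x)$ and $T(x)$ correspond to $d$ and $w=d-f(d)$.

Since $|f(d)|\le d^2/2<d$, we have $0<w<2d$. In particular, $T(x)<x$ if $x>x_*$. If $d\le e$, then $d,w\in(0,2e)$. If $d>e$, then $0<w<d\le e+e^2/2<2e$. This proves (α).

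For (β), let $w>e$ and $\mu=f'(w)$. We must show that $f(w)<2\mu^2$. Integrating the Lipschitz bounds for $f'$ from both ends of an interval $[u,v]$ gives the standard inequality (compare [12])

$$\Big|f(v)-f(u)-\frac{v-u}2\big(f'(u)+f'(v)\big)\Big|\le\frac{(v-u)^2-(f'(v)-f'(u))^2}4 . \tag{28}$$

If $d>e$, then $w<d<2$, and (28) on $[0,w]$ gives

$$f(w)\le-d+\frac{w(1+\mu)}2+\frac{w^2-(1-\mu)^2}4<\mu-\frac{(1-\mu)^2}4=2\mu^2-\frac{(3\mu-1)^2}4 .$$

If $d\le e$, put $p=w-d=-f(d)>0$. By (28) on $[0,d]$, we have $f'(d)\le1+d/2-2p/d\le2-p$. Then (28) on $[d,w]$ gives

$$0<f(w)\le-p+\frac{p(2-p+\mu)}2+\frac{p^2}4=\frac{p\mu}2-\frac{p^2}4\le\frac{\mu^2}4 .$$

This proves (β).

The first Traub iterate is $x_1=G(G(0))$. By (15),

$$|x_1-h|\le\tfrac12h^2,\qquad|x_1-x_*|\le x_*,\qquad|F(x_1)|=|G(h)-G(x_1)|\le\tfrac12(t_2^2-h^2)=\varphi(t_2),$$

where $t_2=h+h^2/2$. Let $I$ be the segment joining $x_1$ and $x_*$, and let $x\in I$. If $x\le t_2$, then $|F(x)|\le\varphi(t_2)$ and $F'(x)\ge1-t_2$. If $x>t_2$, then $x\le x_*$, so $|F(x)|/F'(x)^2\le D(x)/(1-x)$. In both cases $|F(x)|/F'(x)^2\le\lambda$, and $x$ is admissible by (27).

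By (α) and (β), every point of the compact interval $J=I\cup T(I)$ is admissible. If $x\in J\setminus I$, then $|T(x)-x_*|<|x-x_*|<|x_1-x_*|$. So $T(x)$ lies in $I$ or between $x_*$ and $x$, and hence $T(J)\subset J$.

The distances $|x_n-x_*|$ are nonincreasing. Any cluster point $x$ of $x_n$ therefore satisfies $|T(x)-x_*|=|x-x_*|$, and (α) forces $x=x_*$. Thus $x_n,y_n\to x_*$. By (α), the iterates are nonnegative.

*Optimality.* Suppose that $2/\lambda\le\kappa\le12$, so that $1/6\le\lambda\le1/2$. The number $\lambda$ increases with $h$, and it equals $4\sqrt2-11/2<1/6$ when $t_2=1/2$. Hence $t_2>1/2$. Put $F(0)=-h$ and

$$F'(s)=\begin{cases}1-s_+,&s\le t_2,\\ \min\{1-t_2+2(s-t_2)/\lambda,\ 3(1-t_2)\},&s\ge t_2.\end{cases}$$

Since $3(1-t_2)\le1+t_2$, conditions (A) hold. We have $x_1=t_2$ and $y_1=t_2+\lambda(1-t_2)$. The mean of $F'$ over $[x_1,y_1]$ is $2F'(x_1)$, so $F(y_1)=-F(x_1)\ne0$. Therefore $x_n=x_1$ for all $n\ge1$, and $x_1$ is not a solution. □

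At $h=1/2$, criteria (21) and (27) become $\kappa<3+\sqrt{10}$ and $\kappa<4$. A counterexample for one value of $\kappa$ serves for all larger values. So these are the exact ranges in which $h\le1/2$ suffices on the real line.

## 4. NUMERICAL EXAMPLES

**Example 11.** Let $F(x)=\ln x-0.55$, $\Omega=(20/21,\infty)$ and $x_0=1$. Then $\eta=0.55$, $l_0=1.05$ and $h=0.5775$. The left endpoint of $S_0$ exceeds $1.1476$, so we may take $l=0.76$, and $\kappa=0.7238\ldots$

Criteria (4) and (5) fail. The Kantorovich criterion fails on every interval containing $x_0$, because $\eta|F''(x_0)/F'(x_0)|>1/2$. However,

$$\frac h{1-h}=1.366\ldots<1.450\ldots=\sqrt{5-4\kappa},$$

and the closure of $S_0$ lies in $\Omega$. Theorem 4 gives the convergence of both methods.

**Example 12.** The table lists the supremum of the ratios $l/l_0$ admitted by each criterion, rounded down. The two rows for the real line are optimal. They therefore also bound any further improvement in Banach spaces.

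| Method | Space | Criterion | $h=0.48$ | $h=0.45$ | $h=0.44$ |
|---|---|---|---|---|---|
| (2) | Banach | (4), from [2] | 1.12 | 1.34 | 1.42 |
| (2) | Banach | (5), from [3] | 1.54 | 2.64 | 3.09 |
| (2) | Banach | (11) | 1.62 | 2.87 | 3.38 |
| (2) | Banach | (12) | 1.85 | 3.28 | 3.81 |
| (2) | $\mathbb R$ | (21) | 7.52 | 10.05 | 11.04 |
| (3) | Banach | (13) | 1.72 | 3.29 | 3.97 |
| (3) | $\mathbb R$ | (27) | 5.29 | 7.94 | 9.07 |
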